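# Matrix-independent over-relaxation of the two-step modulus-based Gauss–Seidel multisplitting method for symmetrizable linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The known upper bound for the relaxation parameter λ of the relaxed two-step modulus-based synchronous multisplitting method tends to 1 as the comparison matrix approaches singularity. We remove this defect for symmetrizable $H_+$-matrices, with Gauss–Seidel multisplittings, $\Omega=D_M$ and a parameter common to all workers. The method converges for $0<\lambda\le 9/8$ for every ordering and partition of the unknowns, and for $0<\lambda\le5/4$ with one worker. For red–black ordered matrices and one worker, it converges for all data exactly when $0<\lambda<8/(4+\varrho^2)$, where $\varrho$ is the Jacobi spectral radius, and the worst-case optimal parameter is $8/(8-3\varrho^2)$. For general $H_+$-matrices and splittings we give a rowwise bound that is never smaller than the known one.

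**Keywords** Linear complementarity problem · Multisplitting · Over-relaxation · Lyapunov function

**Mathematics Subject Classification** 65F10 · 65Y05 · 90C33

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$
For a positive diagonal matrix $\Omega$ and $\gamma>0$, its solutions are the vectors $z=(|x|+x)/\gamma$ with
$$(\Omega+M)x=(\Omega-M)|x|-\gamma q. \tag{1}$$
Bai (2010) derived the modulus-based matrix splitting methods from (1). Two-step and parallel versions followed in Zhang (2011), Bai and Zhang (2013) and Zhang (2015). Their convergence domains were studied further by Cvetković and Kostić (2014) and Fang et al. (2021). Extrapolated variants appear in Hadjidimos and Tzoumas (2009) and Zheng et al. (2017), and Kumar et al. (2026) give a survey.

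Zhang et al. (2024) added a relaxation step to the two-step parallel method. Their Theorem 6 admits parameters below $2/(1+\tau)$, where $\tau$ is the norm of a nonnegative majorant of the iteration. For their first test problem this bound is less than $1.0006$, whereas their experiments use $1.9$. They leave the optimal parameter open.

The general theory of over-relaxation does not close this gap. A composition of two firmly nonexpansive maps can be relaxed up to $3/2$ (Combettes and Yamada 2015), and further in quadratic cases (Condat et al. 2023). But triangular modulus sweeps need not be firmly nonexpansive, and each worker has its own intermediate vector.

After recalling the method in Sect. 2, we prove three results in Sect. 3.

- Theorem 5 enlarges the bound of Zhang et al. (2024) for general $H_+$-matrices and splittings.
- Theorem 6, the main result, treats their Gauss–Seidel multisplitting with $\Omega=D_M$ and a common parameter. It gives the range $(0,9/8]$ for all symmetrizable $H_+$-matrices, orderings and partitions. To our knowledge, no matrix-independent range beyond 1 was known for this method.
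- Theorem 7 treats red–black ordered symmetrizable matrices. It reaches $3/2$ for every partition in the $H_+$ case. For one worker it gives the exact range, the exact worst-case rate and the optimal constant parameter.

Sect. 4 applies these results to model problems, and Sect. 5 concludes.

We write $M=D_M-L_M-U_M$, with $D_M$ diagonal and $L_M$, $U_M$ strictly lower and upper triangular. Inequalities, $|x|$ and $x_+=\max\{x,0\}$ are entrywise. The vector of ones is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and the spectral radius is $\rho(\cdot)$. We use the following terms.

- The comparison matrix of $M$ is $\langle M\rangle=|D_M|-|L_M+U_M|$.
- $M$ is an $H_+$-matrix if its diagonal is positive and $\langle M\rangle u>0$ for some $u>0$. Then (1) has a unique solution $x^*$.
- $M=F-G$ is an $H$-splitting if $(\langle F\rangle-|G|)u>0$ for some $u>0$.
- $M$ is *symmetrizable* if $D_1MD_2$ is symmetric for some positive diagonal $D_1,D_2$.
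- $M$ is *red–black ordered* if it is a $2\times2$ block matrix whose diagonal blocks are positive diagonal matrices.

## 2 The method

Let $M=F_i^{(s)}-G_i^{(s)}$ for $s=1,2$ and $1\le i\le\ell$. Let $E_i\ge0$ be nonzero diagonal matrices with $\sum_iE_i=I$.

**Method 1** (Zhang et al. 2024) Given $x^{(k)}$, worker $i$ solves
$$\begin{aligned}(\Omega+F_i^{(1)})a^{(i)}&=G_i^{(1)}x^{(k)}+(\Omega-M)|x^{(k)}|-\gamma q,\\ (\Omega+F_i^{(2)})b^{(i)}&=G_i^{(2)}a^{(i)}+(\Omega-M)|a^{(i)}|-\gamma q .\end{aligned}$$
Then $x^{(k+1)}=\sum_iE_i\big(\lambda^{(k,i)}b^{(i)}+(1-\lambda^{(k,i)})x^{(k)}\big)$.

We call the method *convergent* if $x^{(k)}\to x^*$ for all $q$ and $x^{(0)}$. Its *convergence factor* is the supremum over $q$ and $x^{(0)}$ of $\limsup_k\|x^{(k)}-x^*\|^{1/k}$.

The theorem of Zhang et al. (2024) assumes that, for some $v=\Pi\mathbf 1$ with $\Pi$ positive diagonal and for all $i,s$,
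$$\langle M\rangle v>0,\quad (\langle F_i^{(s)}\rangle-|G_i^{(s)}|)v>0,\quad 2(D_M-\Omega)v<(\langle M\rangle+\langle F_i^{(s)}\rangle-|G_i^{(s)}|)v. \tag{2}$$
It asserts convergence for
$$0<\lambda^{(k,i)}<\frac{2}{1+\|\Pi^{-1}\mathcal P_i^{(2)}\mathcal P_i^{(1)}\Pi\|_\infty},\qquad \mathcal P_i^{(s)}=(\Omega+\langle F_i^{(s)}\rangle)^{-1}(|G_i^{(s)}|+|\Omega-M|). \tag{3}$$

For the *Gauss–Seidel multisplitting*, partition the indices into $\ell$ arbitrary blocks and let $E_i$ be the coordinate projection on block $i$. Take
$$\Omega=D_M,\qquad F_i^{(1)}=D_M-E_iL_ME_i,\qquad F_i^{(2)}=D_M-E_iU_ME_i . \tag{4}$$
With contiguous blocks this is the RSMSMGS method of that paper.

Let $M$ be symmetrizable with positive diagonal. Substituting $x=D_2\tilde x$ and multiplying the equations by $D_1$ preserves (4). So we may assume that $M=I-B$, with $B$ symmetric and of zero diagonal. Put
$$L=\sum_iE_iL_ME_i,\qquad U=L^T,\qquad O=B-L-U,\qquad c=-\gamma q/2 .$$
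With a common parameter $\lambda$, one step $x\mapsto\hat x$ becomes
$$\begin{aligned}J&=Bx_++c,& a&=J+\tfrac12L(a-x),\\ b&=(L+U)a_++OJ_++c+\tfrac12U(b-a),\quad& \hat x&=x+\lambda(b-x).\end{aligned}\tag{5}$$
Indeed, $a^{(i)}$ equals $a$ on block $i$ and $J$ elsewhere, and $b^{(i)}$ equals $b$ on block $i$.

## 3 Convergence analysis

We begin with three lemmas. The first contains the inequalities that will be summed over the edges of the graph of $M$. Its proof adds multiples of the constraints to a quadratic form, as in the S-procedure (see Lessard et al. 2016).

**Lemma 2** *Let $0\le\kappa\le\frac14$, $\mu=\frac32+4\kappa$ and $d,g,p,s,\delta\in\mathbb R^2$. Put*
$$\varepsilon=\kappa(d+g),\quad t=g+\varepsilon,\quad y=\tfrac52s-\mu p,\quad \alpha_1=\tfrac12g_2+\varepsilon_1,\quad\alpha_2=\varepsilon_2 .$$
*Assume $p_i(d_i-p_i)\ge0$ and $s_i(t_i-s_i)\ge0$ for $i=1,2$. Let $S$ swap the two coordinates, and define*
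$$\begin{aligned}\Phi={}&\tfrac12d_1p_2-\tfrac12(p_1+p_2)^2-\tfrac34\|d\|^2-\mu\big(\|g\|^2-\tfrac12g_1g_2-g^TSp+\tfrac12g_2d_1\big)\\&+\alpha_1^2+\alpha_1\alpha_2+\alpha_2^2+\tfrac12\|s\|^2-2\alpha_2s_1-2\alpha_1s_2,\\ \Psi={}&-\tfrac12(p_1+p_2)^2-\tfrac12(s_1+s_2)^2+s^T(\varepsilon-S\delta)+\tfrac34\|S(s+\delta)-\varepsilon\|^2\\&-\tfrac34\|d\|^2-\mu g^T\big(g-S(p-\delta)\big).\end{aligned}$$
*Then* (a) *$\Phi\le0$. If $\kappa\le\frac18$, then also* (b) *$\Phi\le-\frac1{16}(y_2+2d_1)^2$ and* (c) *$\Psi\le y^T\delta+4\|\delta\|^2$.*

*Proof* Pivots refer to Gaussian elimination in the displayed order. A symmetric matrix with positive pivots is positive definite.

(a) Adding $s^T(t-s)\ge0$ and maximizing over $s$ bounds the terms containing $s$ by $\frac12(t_1-2\alpha_2)^2+\frac12(t_2-2\alpha_1)^2$. The resulting bound $\bar\Phi$ for $\Phi$ is convex in $\kappa$ for fixed $d,g,p$. So we need only consider $\kappa=0$ and $\kappa=\frac14$.

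For $\kappa=0$, the second line of $\Phi$ is bounded by $\frac12g_1^2+\frac14g_2^2\le\frac34\|g\|^2$. We use
$$\max_{g}\Big\{-\tfrac34(g_1^2-g_1g_2+g_2^2)+\tfrac32g^Th\Big\}=h_1^2+h_1h_2+h_2^2 \tag{6}$$
with $h=(p_2,\,p_1-\frac12d_1)$. This gives $\bar\Phi\le\frac12\|p\|^2-d_1p_1+\frac14d_1^2-\frac34\|d\|^2\le0$.

For $\kappa=\frac14$, the form $-32\,[\bar\Phi+p_1(d_1-p_1)+2p_2(d_2-p_2)]$ in $(p_1,p_2,d_1,g_1,g_2,d_2)$ has the matrix
$$\begin{pmatrix}48&16&-16&0&-40&0\\16&80&-8&-40&0&-32\\-16&-8&17&-11&19&3\\0&-40&-11&49&-13&11\\-40&0&19&-13&61&-9\\0&-32&3&11&-9&17\end{pmatrix}.$$
Its pivots have integer parts $48,74,11,14,21,1$. Hence $\bar\Phi\le0$.

(b) The expression
$$\Phi+\tfrac1{16}(y_2+2d_1)^2+p_1(d_1-p_1)+2p_2(d_2-p_2)+s_1(t_1-s_1)+3s_2(t_2-s_2)$$
is convex in $\kappa$. It suffices to show that it is nonpositive, without constraints, at $\kappa=0$ and $\kappa=\frac18$. Multiply it by $-128$ and order the variables as $(s_1,p_1,s_2,p_2,g_1,d_1,d_2,g_2)$. At $\kappa=0$ its matrix is
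$$\begin{pmatrix}64&0&0&0&-64&0&0&0\\0&192&0&64&0&-64&0&-96\\0&0&270&30&0&-40&0&-128\\0&64&30&302&-96&-8&-128&0\\-64&0&0&-96&192&0&0&-48\\0&-64&-40&-8&0&64&0&48\\0&0&0&-128&0&0&96&0\\0&-96&-128&0&-48&48&0&160\end{pmatrix},$$
whose pivots have integer parts $64,192,270,277,94,35,12,27$. At $\kappa=\frac18$ its matrix is
$$\begin{pmatrix}64&0&0&0&-72&-8&16&16\\0&192&0&64&0&-64&0&-128\\0&0&270&40&16&-24&-24&-152\\0&64&40&288&-128&0&-128&0\\-72&0&16&-128&254&-2&-1&-73\\-8&-64&-24&0&-2&62&-1&55\\16&0&-24&-128&-1&-1&94&-6\\16&-128&-152&0&-73&55&-6&214\end{pmatrix},$$
whose pivots have integer parts $64,192,270,260,106,35,6,18$.

(c) Consider $\Psi-y^T\delta-4\|\delta\|^2+\mu p^T(d-p)+\frac32s^T(t-s)$. In an orthonormal eigenbasis of $S$ it splits as $\Psi_-+\Psi_+$, according to the eigenvalues $\mp1$. We keep the same letters for the scalar coordinates and put $r=d+g$. Then
$$\begin{aligned}\Psi_-&=-\tfrac34s^2+s(\tfrac32g+4\varepsilon)-\mu p^2+\mu p(d-g+\delta)+\tfrac34(\delta+\varepsilon)^2-\tfrac34d^2-\mu g(g-\delta)-4\delta^2,\\ \Psi_+&=-\tfrac74s^2+s(\tfrac32g+\varepsilon-2\delta)-(1+\mu)p^2+\mu p(r+\delta)+\tfrac34(\delta-\varepsilon)^2-\tfrac34d^2-\mu g(g+\delta)-4\delta^2 .\end{aligned}$$
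Maximizing over $s$ and $p$ gives
$$\Psi_-\le\big(\kappa-\tfrac38+\tfrac{73}{12}\kappa^2\big)r^2+\big(\tfrac34+\tfrac72\kappa\big)r\delta+\big(\kappa-\tfrac{23}8\big)\delta^2\le-\tfrac17r^2+\tfrac65|r\delta|-\tfrac{11}4\delta^2\le0 .$$
Since $\mu\le2$, it also gives
$$\Psi_+\le\tfrac\mu6(r+\delta)^2+\tfrac17(\tfrac32g+\varepsilon-2\delta)^2+\tfrac34(\delta-\varepsilon)^2-\tfrac34d^2-\mu g(g+\delta)-4\delta^2 .$$
This bound is convex in $\kappa$. Its values at $0$ and $\frac18$ are
$$-\tfrac1{14}(7d^2+13g^2+34\delta^2-7dg-7d\delta+26g\delta),$$
$$-\tfrac1{5376}(2165d^2+6869g^2+12608\delta^2-4022dg-2192d\delta+13168g\delta).$$
The pivots of the forms in parentheses have integer parts $7,11,21$ and $2165,5001,5858$. Hence $\Psi_+\le0$. □

The other two lemmas serve only the red–black case. Write
$$\sigma_\theta(\lambda,\varrho)=\max\{1-\lambda(1-\varrho^2),\ \lambda(1+\theta\varrho^2)-1\}.$$

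**Lemma 3** *Let $T(x)=H^T(Hx_++c')_++c''$ with $\|H\|\le\varrho$ and $0<\varrho<1$. If $\lambda>0$ and $\sigma=\sigma_{1/4}(\lambda,\varrho)<1$, then the iteration $\hat x=x+\lambda(T(x)-x)$ converges to the fixed point $x^*$ of $T$ with factor at most $\sigma$.*

*Proof* The map $T$ has Lipschitz constant $\varrho^2$, which settles $\lambda\le1$. Let $\kappa=\lambda-1>0$. From $\sigma<1$ we get $1+\varrho^2<(5-3\kappa)/(1+\kappa)$. As $1+\kappa-\kappa^2(5-3\kappa)=(1-\kappa)^2(1+3\kappa)\ge0$, it follows that $(1+\varrho^2)\kappa^2<1$.

We first prove convergence with the two positive parts replaced by projections $P,P'$ onto any nonempty closed convex sets. Put $z=Px$, $w=P'(Hz+c')$, $b=H^Tw+c''$ and $r=b-x$. Let $\Delta$ denote the change in one step, so that $\hat x=b+\kappa r$ and $\hat r=\Delta b-\kappa r$. The function
$$F(z,w)=\tfrac12\|z\|^2+\tfrac12\|w\|^2-w^T(Hz+c')-z^Tc''$$
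is bounded below. Change first $z$ and then $w$. The variational inequalities of the two projections give
$$\Delta F\le\kappa r^T\Delta z-\tfrac12\|\Delta z\|^2-\tfrac12\|\Delta w\|^2,\qquad 0\le\Delta b^T\Delta z-\|\Delta w\|^2 .$$
Add $\theta=\varrho^{-2}$ times the second inequality to the first and maximize over $\Delta z$. We obtain $2\Delta F\le\|\kappa r+\theta\Delta b\|^2-(1+2\theta)\|\Delta w\|^2$. Since $\theta\|\Delta b\|^2\le\|\Delta w\|^2$,
$$\begin{aligned}\Delta(2F+\theta\|r\|^2)&\le\big((1+\theta)\kappa^2-\theta\big)\|r\|^2+\theta(1+\theta)\|\Delta b\|^2-(1+2\theta)\|\Delta w\|^2\\&\le-\theta\big(1-(1+\varrho^2)\kappa^2\big)\|r\|^2 .\end{aligned}$$
Thus $r\to0$, and $\|x-x^*\|\le\|r\|/(1-\varrho^2)\to0$.

For the rate, return to the original $T$. For small $e$ we have $T(x^*+e)-x^*=H^TP'(HPe)$, where $P,P'$ project onto products of the cones $\mathbb R$, $[0,\infty)$ and $\{0\}$. This map is positively homogeneous. Fix $\sigma'>\sigma$ and put $\zeta=\lambda/(\sigma'+\kappa)$. For large $k$, the vectors $(x^{(k)}-x^*)/\sigma'^{\,k}$ follow an iteration of the type just treated, with
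$$\tilde\kappa=\kappa/\sigma',\qquad\tilde H=\sqrt\zeta\,H,\qquad\tilde\varrho^2=\zeta\varrho^2 .$$
Because $\sigma'>\sigma$, we have $\tilde\varrho<1$ and $\tilde\kappa+(1+\tilde\kappa)\tilde\varrho^2/4=(\kappa+\lambda\varrho^2/4)/\sigma'<1$. So these vectors tend to zero. □

**Lemma 4** *Let $\pi_j\ge0$ with $\sum_j\pi_j\le1$, let $\mathcal D$ be a set of indices, and let $Z_j$ lie between $0$ and $X_j\in\mathbb R$. Let $\varphi$ be nondecreasing and 1-Lipschitz with $\varphi(0)=0$. Put*
$$J=\sum_j\pi_jZ_j,\quad Y=J-\tfrac12\sum_{j\in\mathcal D}\pi_jX_j,\quad\xi=\varphi(J),\quad\eta=\varphi(Y)-\tfrac12Y .$$
*Let $\xi_j=\eta$ for $j\in\mathcal D$ and $\xi_j=\xi$ otherwise. Then $\sum_j\pi_j[(3\xi_j-X_j)^2-4X_j^2]\le0$.*

*Proof* By a change of signs we may assume $J\ge0$. Then $0\le\xi\le J$ and $|\eta|\le|Y|/2$. For real $\nu$ put
$$R=4\xi J+4\nu Y=\sum_j4\pi_j(\xi+\nu)Z_j-\sum_{j\in\mathcal D}2\pi_j\nu X_j .$$
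Add $R$ to $\sum_j\pi_j(3\xi_j^2-2\xi_jX_j-X_j^2)$, which is one third of the sum in question. Maximize each term over $Z_j\in\{0,X_j\}$ and over $X_j$. The coefficient of $\pi_j$ is then at most
$$A=3\xi^2+\max\{\xi^2,(\xi+2\nu)^2\}\quad\text{or}\quad A'=3\eta^2+\max\{(\eta+\nu)^2,(2\xi+\nu-\eta)^2\}.$$
It suffices to choose $\nu$ with $A,A'\le R$.

If $0\le\eta\le\xi$, take $\nu=0$. Then $A,A'\le4\xi^2\le R$. Otherwise take $\nu=|\eta|\operatorname{sgn}Y$, so that $R\ge4\xi^2+8\eta^2$. There are three cases.

*Case 1:* $Y<0$. Then $A\le4\xi^2+4\eta^2$ and $A'\le4\xi^2+7\eta^2$.

*Case 2:* $Y>0$ and $\eta>\xi$. Then $A=4\xi^2+4\xi\eta+4\eta^2\le R$ and $A'=7\eta^2$.

*Case 3:* $Y>0$ and $\eta=-\nu<0$. Then $A,A'\le4\xi^2+8\xi\nu+7\nu^2$, and $Y=2\varphi(Y)+2\nu\ge2\nu$. If $Y\ge J$, then $Y\ge2\xi+2\nu$. If $Y<J$, then $J-\xi\ge Y-\varphi(Y)\ge2\nu$. Either way $R\ge4\xi^2+8\xi\nu+8\nu^2$. □

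Our first theorem concerns general splittings. Suppose the matrices $\Omega+F_i^{(s)}$ are nonsingular, and set
$$X_i^{(s)}=(\Omega+F_i^{(s)})^{-1}G_i^{(s)},\quad Y_i^{(s)}=(\Omega+F_i^{(s)})^{-1}(\Omega-M),\quad Q_i^{(s)}=|X_i^{(s)}|+|Y_i^{(s)}| .$$
For a vector $v>0$ and each pair $(i,j)$ with $(E_i)_{jj}>0$, define
$$\tau_{ij}=\frac{(Q_i^{(2)}Q_i^{(1)}v)_j}{v_j},\qquad\beta_{ij}=2\sum_m\big[(X_i^{(2)})_{jm}(X_i^{(1)})_{mj}\big]_+ .$$

**Theorem 5** *Let $M$ be an $H_+$-matrix, and assume $\tau=\max\tau_{ij}<1$. Put*
$$\Lambda_i=\min_{j:\,(E_i)_{jj}>0}\frac2{1+\tau_{ij}-\beta_{ij}},\qquad\theta_k=\min_i\min\{\lambda^{(k,i)},\Lambda_i-\lambda^{(k,i)}\}.$$
*If all $\theta_k\ge0$ and $\sum_k\theta_k=\infty$, then Method 1 is convergent. Under (2), the assumption $\tau<1$ holds and $\Lambda_i$ is at least the bound in (3).*

*Proof* For every $x$ there is a diagonal $\Sigma$ with $|\Sigma|\le I$ and $|x|-|x^*|=\Sigma(x-x^*)$. Hence $b^{(i)}-x^*=T(x^{(k)}-x^*)$, where
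$$T=(X_i^{(2)}+Y_i^{(2)}\Sigma')(X_i^{(1)}+Y_i^{(1)}\Sigma).$$
Let $Q=Q_i^{(2)}Q_i^{(1)}$, so that $|T|\le Q$. For real numbers,
$$(x+y)(x'+y')\ge2(xx')_+-(|x|+|y|)(|x'|+|y'|).$$
Therefore $T_{jj}\ge\beta_{ij}-Q_{jj}$. Also $\beta_{ij}\le2Q_{jj}\le2\tau_{ij}$, so $1+\tau_{ij}-\beta_{ij}\ge1-\tau$.

With $\lambda=\lambda^{(k,i)}$, the $v$-weighted absolute sum of row $j$ of $(1-\lambda)I+\lambda T$ is at most
$$|1-\lambda+\lambda T_{jj}|+\lambda(\tau_{ij}-Q_{jj})\le\max\{1-\lambda(1-\tau_{ij}),\,\lambda(1+\tau_{ij}-\beta_{ij})-1\}\le1-(1-\tau)\theta_k .$$
The weights $E_i$ form convex combinations of these rows. So the weighted maximum norm of the error tends to zero.

Under (2), each $F=F_i^{(s)}$ has a positive diagonal, and with $G=G_i^{(s)}$,
$$(\Omega+\langle F\rangle-|G|-|\Omega-M|)v=(\langle M\rangle+\langle F\rangle-|G|)v-2(D_M-\Omega)_+v>0 .$$
Thus $\mathcal P_i^{(s)}v<v$. The inequality $|A^{-1}|\le\langle A\rangle^{-1}$ for $H$-matrices (Frommer and Mayer 1989) gives $Q_i^{(s)}\le\mathcal P_i^{(s)}$. The last assertion follows. □

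**Remark 1** The series condition holds whenever the parameters stay in compact subsets of $(0,\Lambda_i)$. Some such condition must also be added to (3). For $n=\ell=1$ and $M=F^{(s)}=\Omega=1$, the choice $\lambda^{(k)}=2-2^{-k-1}$ satisfies (3). The error is multiplied by $-(1-2^{-k-1})$ in step $k$, so a nonzero error does not tend to zero.

We now turn to the main theorem. Its Lyapunov function combines the quadratic energy with a preconditioned residual, like the normal-map merit function of Ouyang and Milzarek (2021). Splitting a symmetric $H$-matrix into edge terms is a known device (Boman et al. 2005).

**Theorem 6** *Let $M$ be a symmetrizable $H_+$-matrix, and use (4) with any partition. Let $\bar\lambda=9/8$, or $\bar\lambda=5/4$ if $\ell=1$. Then Method 1 is convergent for every constant $\lambda^{(k,i)}\equiv\lambda\in(0,\bar\lambda]$. It is also convergent for every sequence $\lambda^{(k,i)}=\lambda^{(k)}\in[1,\bar\lambda]$.*

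*Proof* The splittings (4) satisfy (2), so Theorem 5 covers constant $\lambda\le1$. Consider a step (5) with $\kappa=\lambda-1\in[0,\bar\lambda-1]$.

*Step 1: the Lyapunov function.* Put
$$N(x)=x-Bx_+-c,\qquad f(z)=\tfrac12z^TMz-c^Tz,\qquad V(x)=f(x_+)+\tfrac34\|(I-\tfrac12L)^{-1}N(x)\|^2 .$$
Since $\|B\|\le\rho(|B|)<1$, the function $V$ is bounded below. For any $x,x'$ and $h=x'_+-x_+$, we have $N(x')=\nabla f(x'_+)+(x'-x'_+)$ and $h^T(x'-x'_+)\ge0$. Hence
$$f(x'_+)-f(x_+)\le h^TN(x')-\tfrac12h^TMh. \tag{7}$$

Define
$$d=a-x,\quad g=b-a,\quad\varepsilon=\kappa(d+g),\quad t=\hat x-a=g+\varepsilon,$$
$$p=a_+-x_+,\quad s=\hat x_+-a_+,\quad\delta=a_+-J_+,$$
and let $\hat d$ be the vector $d$ of the next step. Entrywise, $p$ lies between $0$ and $d$, $s$ between $0$ and $t$, and $\delta$ between $0$ and $\frac12Ld$. From (5),
$$N(x)=-(I-\tfrac12L)d,\qquad N(a)=\tfrac12Ld-Bp,\qquad N(\hat x)=\tfrac12Ug+\varepsilon-O\delta-Bs,$$
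and the following two vectors vanish:
$$R_1=g-\tfrac12Ug-Bp+\tfrac12Ld+O\delta,\qquad R_2=\hat d-\tfrac12L\hat d+\tfrac12Ug+\varepsilon-O\delta-Bs .$$
Apply (7) to the pairs $(x,a)$ and $(a,\hat x)$. With $\mu=\frac32+4\kappa$, we get
$$\begin{aligned}V(\hat x)-V(x)\le{}&\tfrac12p^TLd-\tfrac12p^T(I+B)p+s^T(\tfrac12Ug+\varepsilon-O\delta)-\tfrac12s^T(I+B)s\\&+\tfrac34(\|\hat d\|^2-\|d\|^2)-\mu g^TR_1-\tfrac32\hat d^TR_2 .\end{aligned}\tag{8}$$

*Step 2: decomposition into edges.* Choose $u>0$ with $|B|u<u$, and put $\omega_j=1-(|B|u)_j/u_j>0$. An *edge* is a pair $j<m$ with $B_{jm}\ne0$, and its weight is $w=|B_{jm}|u_ju_m$. It is *inner* if $j$ and $m$ lie in the same block, and *outer* otherwise. On this edge, give each vector $h$ the local coordinates
$$h_1=h_j/u_j,\qquad h_2=\operatorname{sgn}(B_{jm})\,h_m/u_m .$$
In sums over edges, subscripts 1 and 2 always have this meaning. For all $h,h'$,
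$$h^Th'=\sum_{\rm edges}w(h_1h_1'+h_2h_2')+\sum_j\omega_jh_jh_j',$$
$$h^TLh'=\sum_{\rm inner}w\,h_2h_1',\qquad h^TOh'=\sum_{\rm outer}w(h_1h_2'+h_2h_1').$$
The local coordinates satisfy the hypotheses of Lemma 2.

Insert the expressions for $R_1,R_2$ into (8), expand by these identities, and maximize each term over its local $\hat d$. On an inner edge, (6) with $h=(s_2-\alpha_1,\,s_1-\alpha_2)$ gives $\Phi$. On an outer edge, completing the square gives $\Psi$. The coefficient of $\omega_j$ is at most
$$-\tfrac12p_j^2-\tfrac12s_j^2+s_j\varepsilon_j+\tfrac34\varepsilon_j^2-\tfrac34d_j^2-\mu g_j^2\le\tfrac54\varepsilon_j^2-\tfrac34d_j^2-\mu g_j^2\le-\tfrac12d_j^2,$$
because $\varepsilon_j^2\le(d_j^2+g_j^2)/8$. Consequently
$$V(\hat x)-V(x)\le\sum_{\rm inner}w\Phi+\sum_{\rm outer}w\Psi-\tfrac12\sum_j\omega_jd_j^2. \tag{9}$$

*Step 3: the edge terms have a nonpositive sum.* If $\ell=1$, there are no outer edges and Lemma 2(a) applies.

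Otherwise $\kappa\le\frac18$. Put $y=\frac52s-\mu p$, $o_m=(|O|u)_m/u_m$ and $l_m=(|L|u)_m/u_m$, so that $o_m+l_m\le1$. By Lemma 2(c),
$$\sum_{\rm outer}w\Psi\le\sum_mo_m(y_m\delta_m+4\delta_m^2).$$
If $l_m=0$, then $\delta_m=0$. If $l_m>0$, write $\bar d=(Ld)_m/l_m$ and $\delta_m=\frac12\vartheta l_m\bar d$ with $\vartheta\in[0,1]$. Put $\pi=o_m\vartheta$. Then $l_m\vartheta\le1-\pi$, and so
$$o_m(y_m\delta_m+4\delta_m^2)\le l_m\big[\pi\bar d(\tfrac12y_m+\bar d)-\pi^2\bar d^2\big]\le\tfrac1{16}l_m(y_m+2\bar d)^2 .$$
The number $y_m+2\bar d$ is the mean of the numbers $y_m+2\operatorname{sgn}(B_{jm})u_md_j/u_j$ with weights $|L_{mj}|u_j/(l_mu_m)$. By Jensen's inequality, $l_m(y_m+2\bar d)^2$ is at most the sum of $w(y_2+2d_1)^2$ over the inner edges with larger endpoint $m$. Summing over $m$ and using Lemma 2(b),
$$\sum_{\rm outer}w\Psi\le\tfrac1{16}\sum_{\rm inner}w(y_2+2d_1)^2\le-\sum_{\rm inner}w\Phi .$$

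*Step 4: conclusion.* By (9), each step decreases $V$ by at least $\frac12\sum_j\omega_jd_j^2$, and $V$ does not depend on $\lambda$. Hence $d\to0$ and $N(x^{(k)})\to0$. Finally, $\|x-x^*\|\le\|N(x)\|/(1-\|B\|)$. □

**Remark 2** We compare Theorem 6 with (3).

- Let $\bar\varrho=\rho(|B|)\ge\frac12$, and let $v\ge0$ be a Perron vector of $|B|$. With $L_i=E_iL_ME_i$ we have $\mathcal P_i^{(1)}=I-2(2I-|L_i|)^{-1}(I-|B|)$. Hence $\mathcal P_i^{(1)}v\ge(2\bar\varrho-1)v$, and likewise for $\mathcal P_i^{(2)}$. For every $\Pi$, the bound (3) is therefore at most $2/(1+(2\bar\varrho-1)^2)$, which tends to 1 as $\bar\varrho\to1$.
- Symmetrizability cannot be omitted. Take $M=\begin{pmatrix}1&-h\\h&1\end{pmatrix}$ with $0<h<1$, $\ell=1$ and $x^*>0$. Near $x^*$, the second error component is multiplied by $1-\lambda(1+h^2)$. So the method fails at $\lambda=2/(1+h^2)$, which can be arbitrarily close to 1.

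**Theorem 7** *Let $M$ be symmetrizable, red–black ordered and not diagonal. Use (4) with a constant $\lambda>0$. Put $\varrho=\rho(I-D_M^{-1}M)$ and $\bar\varrho=\rho(|I-D_M^{-1}M|)$.*

(i) *Let $\ell=1$ and $\varrho<1$. Then Method 1 is convergent if and only if*
$$\lambda<\frac8{4+\varrho^2}.$$
*In this range its convergence factor equals $\sigma_{1/4}(\lambda,\varrho)$. The factor is smallest at $\lambda=8/(8-3\varrho^2)$, where it equals $5\varrho^2/(8-3\varrho^2)$.*

(ii) *Let $\bar\varrho<1$ and $\lambda<6/(3+\bar\varrho^2)$. Then, for every partition, Method 1 is convergent with factor at most $\sigma_{1/3}(\lambda,\bar\varrho)$.*

*Proof* After normalization, $B=\begin{pmatrix}0&H\\H^T&0\end{pmatrix}$ with $\|H\|=\varrho\le\bar\varrho$. The contraction $x\mapsto Bx_++c$ has the unique fixed point $x^*$. Write $x=(x_{\rm r},x_{\rm b})$ for the red and black parts.

The red rows of $L$ and the black rows of $U$ vanish. So (5) gives
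$$b_{\rm b}=H^T\big(H(x_{\rm b})_++c_{\rm r}\big)_++c_{\rm b}.$$
Thus the black part evolves on its own, as in the linear red–black theory (Young 1971). Lemma 3 applies to it with $\varrho$ in (i), and with $\bar\varrho$ in (ii), since $\sigma_{1/4}\le\sigma_{1/3}$.

Now suppose $x_{\rm b}=x_{\rm b}^*$, and put $e=x_{\rm r}-x_{\rm r}^*$ and $\varphi_j(t)=(x_j^*+t)_+-(x_j^*)_+$. Write $j\sim m$ if $j$ and $m$ lie in the same block. By (5), $T(e)=b_{\rm r}-x_{\rm r}^*$ is given by
$$T(e)_j=\sum_{m\not\sim j}H_{jm}\varphi_m(\mathsf J_m)+\sum_{m\sim j}H_{jm}\big(\varphi_m(\mathsf Y_m)-\tfrac12\mathsf Y_m\big),$$
where $\mathsf J_m=\sum_jH_{jm}\varphi_j(e_j)$ and $\mathsf Y_m=\mathsf J_m-\frac12\sum_{j\sim m}H_{jm}e_j$.

The full iteration map is globally Lipschitz, so a general $x_{\rm b}$ changes the next red iterate by at most a constant times $\|x_{\rm b}-x_{\rm b}^*\|$. To prove convergence with the claimed factor $\sigma$, it therefore suffices to show
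$$\|(1-\lambda)e+\lambda T(e)\|\le\sigma\|e\|. \tag{10}$$

(i) Here $j\sim m$ always. Since $|\varphi_j(t)-t/2|\le|t|/2$, we have $\|T(e)\|\le\varrho^2\|e\|/4$. As $|1-\lambda|+\lambda\varrho^2/4\le\sigma_{1/4}(\lambda,\varrho)$, (10) follows.

Every vector is the solution $x^*$ for some $q$. We use two choices.

- If $x^*>0$, a small black error is multiplied by $(1-\lambda)I+\lambda H^TH$. This matrix has the eigenvalue $1-\lambda(1-\varrho^2)$.
- If $x_{\rm r}^*>0>x_{\rm b}^*$ and $x_{\rm b}=x_{\rm b}^*$, a small red error is multiplied by $(1-\lambda)I-\frac\lambda4HH^T$. This matrix has the eigenvalue $1-\lambda(1+\varrho^2/4)$.

Starting from small eigenvectors shows that the factor is exactly $\sigma_{1/4}(\lambda,\varrho)$. Equating its two branches gives the minimizer.

Let $\lambda\ge8/(4+\varrho^2)$, and make the second choice. The map $e\mapsto(1-\lambda)e+\lambda T(e)$ has finitely many affine pieces. Their linear parts are $(1-\lambda)I+\frac\lambda4H\Sigma'H^T\Sigma$, with diagonal sign matrices $\Sigma,\Sigma'$. These are nonsingular because $\lambda\varrho^2/4<\lambda-1$, so preimages of null sets are null.

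Near $0$, the component of $e$ along a leading eigenvector of $HH^T$ is multiplied by a number of modulus at least 1. An orbit tending to $0$ must therefore reach the hyperplane orthogonal to that vector. Almost no orbit does so, and the method is not convergent.

(ii) Apply the Perron–Frobenius theorem to each irreducible block of the symmetric matrix $|B|$. This gives $u>0$ with $|B|u\le\bar\varrho u$. For each black index $m$, use Lemma 4 with $\mathcal D=\{j:j\sim m\}$ and
$$\pi_{jm}=\frac{|H_{jm}|u_j}{\bar\varrho u_m},\quad X_{jm}=\operatorname{sgn}(H_{jm})\frac{e_j}{u_j},\quad Z_{jm}=\operatorname{sgn}(H_{jm})\frac{\varphi_j(e_j)}{u_j},\quad\varphi(t)=\frac{\varphi_m(\bar\varrho u_mt)}{\bar\varrho u_m}.$$
Call the resulting numbers $\xi_{jm}$, and put $\pi'_{jm}=\pi_{jm}u_m^2/u_j^2$. Then $\sum_m\pi'_{jm}\le1$ and
$$3\bar\varrho^{-2}T(e)_j-e_j=\sum_m\pi'_{jm}u_j\operatorname{sgn}(H_{jm})(3\xi_{jm}-X_{jm})-\Big(1-\sum_m\pi'_{jm}\Big)e_j .$$
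Jensen's inequality and Lemma 4 give
$$\|3\bar\varrho^{-2}T(e)-e\|^2-4\|e\|^2\le\sum_mu_m^2\sum_j\pi_{jm}\big[(3\xi_{jm}-X_{jm})^2-4X_{jm}^2\big]\le0 .$$
Hence (10) holds with $\sigma=|1-\lambda+\lambda\bar\varrho^2/3|+2\lambda\bar\varrho^2/3=\sigma_{1/3}(\lambda,\bar\varrho)$. □

**Remark 3** Part (i) needs only positive definiteness of the symmetrized matrix, not the $H_+$ property. It answers the question of the optimal constant parameter for this class. As $\varrho\to1$, the optimal rate $-\log\sigma$ is asymptotically $8/5$ times the rate at $\lambda=1$. Part (i) also shows that neither constant in Theorem 6 can be raised above $8/5$.

## 4 Examples

We evaluate the bounds for two test matrices of Zhang et al. (2024). The values come from the formulas above, not from experiments.

**Example 1** For the five-point Laplacian on an $m\times m$ grid, $\varrho=\bar\varrho=\cos\frac\pi{m+1}$. With $m=128$ and the multisplitting (4), the upper limits for $\lambda$ are as follows.

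| Result | Ordering | Partition | Upper limit |
|---|---|---|---|
| Bound (3), any $\Pi$ | any | any | below 1.0006 |
| Theorem 6 | any | any | 1.125 |
| Theorem 6 | any | $\ell=1$ | 1.25 |
| Theorem 7(ii) | red–black | any | 1.5002 |
| Theorem 7(i), exact | red–black | $\ell=1$ | 1.6002 |

In the last case the optimal parameter is about $1.5994$, and $\lambda=1.9$ fails for some $q$ and $x^{(0)}$. We make no claim about $\lambda=1.9$ in the natural ordering.

**Example 2** Their third test matrix has diagonal entries $4$ and off-diagonal entries $-1.5$ and $-0.5$ in each grid direction. It is nonsymmetric but symmetrizable, with $\bar\varrho^2=\frac34\cos^2\frac\pi{m+1}<\frac34$. In red–black ordering, Theorem 7(ii) gives convergence for $0<\lambda\le8/5$, for every grid size and partition. This range contains the value $1.5$ used in their experiments.

## 5 Conclusions

For symmetrizable $H_+$-matrices and $\Omega=D_M$, the two-step modulus-based Gauss–Seidel multisplitting method tolerates a fixed amount of over-relaxation, whatever the conditioning, ordering and partition. For red–black ordered matrices and one worker, we have found the exact range and the optimal constant parameter.

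The constants $9/8$ and $5/4$ are not claimed to be sharp; the best ones lie between these values and $8/5$. The optimal parameter for general orderings remains open.

## References

Bai Z-Z (2010) Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. 17:917–933

Bai Z-Z, Zhang L-L (2013) Modulus-based synchronous multisplitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. 20:425–439

Boman EG, Chen D, Parekh O, Toledo S (2005) On factor width and symmetric H-matrices. Linear Algebra Appl. 405:239–248

Combettes PL, Yamada I (2015) Compositions and convex combinations of averaged nonexpansive operators. J. Math. Anal. Appl. 425:55–70

Condat L, Kitahara D, Contreras A, Hirabayashi A (2023) Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists. SIAM Rev. 65:375–435

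Cvetković L, Kostić V (2014) A note on the convergence of the MSMAOR method for linear complementarity problems. Numer. Linear Algebra Appl. 21:534–539

Fang X, Fu S, Gu Z (2021) On the convergence of two-step modulus-based matrix splitting iteration method. Open Math. https://doi.org/10.1515/math-2021-0132

Frommer A, Mayer G (1989) Convergence of relaxed parallel multisplitting methods. Linear Algebra Appl. 119:141–152

Hadjidimos A, Tzoumas M (2009) Nonstationary extrapolated modulus algorithms for the solution of the linear complementarity problem. Linear Algebra Appl. 431:197–210

Kumar B, Sengar AKS, Deepmala (2026) Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948

Lessard L, Recht B, Packard A (2016) Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26:57–95

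Ouyang W, Milzarek A (2021) A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2106.09340

Young DM (1971) Iterative Solution of Large Linear Systems. Academic Press, New York

Zhang L-L (2011) Two-step modulus-based matrix splitting iteration method for linear complementarity problems. Numer. Algorithms 57:83–99

Zhang L-L (2015) Two-step modulus-based synchronous multisplitting iteration methods for linear complementarity problems. J. Comput. Math. 33:100–112

Zhang Y, Guo W, Zheng H, Vong S (2024) A relaxed two-step modulus-based matrix synchronous multisplitting iteration method for linear complementarity problems. Comput. Appl. Math. 43:33

Zheng H, Li W, Vong S (2017) A relaxation modulus-based matrix splitting iteration method for solving linear complementarity problems. Numer. Algorithms 74:137–152
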